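# A minimax theorem for matrix spaces spanned by rank-two matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a minimax formula for the rank of $B_0+\sum_l x_lB_l$ over a field of characteristic zero, where $B_0$ is any matrix and the other $B_l$ are any matrices of rank at most two. No symmetry is assumed. The formula has the shape of the theorem of Geelen, Iwata and Murota on linear delta-matroid parity, but parity is no longer the only obstruction. We classify the obstructions. They are obtained, by changes of coordinates and 2-sums, from four classes, which come from skew-symmetric matrices, euler tours of 4-regular digraphs, spanning trees of graphs, and doubled linear spaces. None of the four classes can be omitted.

## 1. Introduction

Edmonds [8] asked for the rank of a matrix $M(x)=B_0+\sum_l x_lB_l$ with indeterminates $x_l$. Lovász [16] took up the structural side of this question: what are the possible reasons for a whole space of matrices to be singular?

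Two cases are classical. If the coefficients of the variables have rank one, the answer is the matroid intersection theorem. If they are skew-symmetric of rank two and $B_0=0$, it is the matroid parity theorem of Lovász [15,16]. Allowing a skew-symmetric constant term leads to the linear delta-matroid parity problem. Geelen, Iwata and Murota [12] solved it, expressing the deficiency as a number of odd components minus the size of a perturbation; see also Geelen and Iwata [11].

For rank-two coefficients without symmetry, minimax theorems have, to our knowledge, been found only in special cases, such as generic partitioned matrices with $2\times2$ blocks [14]. The general case includes every matrix of constants and variables in which no variable occurs more than twice. It also has new obstructions. For instance, multiplying $n$ variables in two different orders gives the same product, and this identity uses each variable twice.

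In this paper we give the minimax theorem for arbitrary rank-two coefficients, with an explicit description of all the components that occur in it. The main step is a decomposition theorem. Each irreducible obstruction carries a skew-symmetric matrix, and thus a linear delta-matroid, even though the input has no symmetry. If this delta-matroid has a 2-separation, the obstruction is a 2-sum of smaller ones or is of an elementary "doubled" type. Otherwise, apart from doubled spaces on three lines, it comes from parity, from an euler tour, or from a spanning tree. Euler tours of 4-regular digraphs appear in [4,12] as an application of delta-matroid parity. Here they turn out to be one of the basic obstructions.

We work in characteristic zero throughout. The results are structural, and we do not give an algorithm.

## 2. Preliminaries

### 2.1. Matrices and subspaces

Let $\mathbb F$ be a field of characteristic zero, and let $E$ be a finite set, whose elements are called *lines*. Let $H$ be the space of $2\times2$ matrices over $\mathbb F$. For $X\subseteq E$ we regard $H^X$ as a subspace of $H^E$. Subspaces are extended to larger fields without change of notation.

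For column vectors $u,v$ of length two, put $[u,v]=\det(u\ v)$. For $h=(h_1\ h_2)$ and $h'=(h'_1\ h'_2)$ in $H$, put
$$\langle h,h'\rangle=[h_1,h'_2]+[h'_1,h_2].$$
This is the polar form of the determinant, so it is invariant under transposition. Summing over the lines gives a nondegenerate symmetric form on $H^E$.

Let $x=(x_l)_{l\in E}$ be indeterminates. For a family $V=(V_l)$ of column vectors, define $\hat V$ by $\hat V_l=V_l\,(1,x_l)$. The vectors $\hat V$ form a space $L(x)$ over $\mathbb F(x)$, and $L(x)^\perp=L(x)$. The *deficiency* of an $\mathbb F$-subspace $U\subseteq H^E$ is
$$\delta(U)=\dim\,(U\cap L(x)).$$
Counting dimensions gives
$$\delta(U)-\delta(U^\perp)=\dim U-2|E|.\tag{1}$$

Let $M(x)=B_0+\sum_{l\in E}x_lB_l$, with $\operatorname{rank}B_l\le2$ for $l\in E$. Write $B_l=C_lR_l$, where $R_l$ has two rows, and put
$$U_M=\Big\{\,(R_lz\ \ \xi_l)_{l\in E}\ \Big|\ B_0z+\sum_l C_l\xi_l=0\Big\}.$$
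Let $\rho$ be the rank of the constant matrix obtained by stacking $B_0$ and all the $R_l$.

**Lemma 2.1.** *We have $\operatorname{rank}M(x)=\rho-\delta(U_M)$.*

**Proof.** The map $z\mapsto(R_lz\ \ x_lR_lz)_l$ sends $\ker M(x)$ onto $U_M\cap L(x)$. Its kernel is the kernel of the stacked matrix. □

Two subspaces are *equivalent* if one is the image of the other under maps $h_l\mapsto g_lh_lg'_l$, with $g_l,g'_l\in GL_2(\mathbb F)$. Right multiplication amounts to a Möbius (fractional linear) substitution for $x_l$. Hence equivalence preserves $\delta$.

### 2.2. Prime graphs

We write $N(l)$ for the neighbourhood of a vertex $l$, and $N[l]=N(l)\cup\{l\}$. A vertex is *universal* if it is adjacent to all others. A *split* [7] of a connected graph is a partition of its vertices into two sets, each of size at least two, such that the edges between them form a complete bipartite graph. Every connected graph on four vertices has a split.

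A connected graph is *prime* if it has at least five vertices and no split. A prime graph has no cut vertex and no twins. In particular its degrees are at least two, and it has at most one universal vertex.

*Local complementation* at $v$ complements the subgraph induced by $N(v)$.

**Theorem 2.1** (Bouchet [3]). *Local complementation preserves primality. By local complementations, a prime graph on five vertices can be turned into the 5-cycle, and a larger prime graph can be turned into a graph $G$ with a vertex $j$ such that $G-j$ is prime.*

The next lemma is closely related to Naji's equations for circle graphs; see Section 6.

**Lemma 2.2.** *Let $G$ be a prime graph, and let $(a_{lm})$ be a symmetric mat with entries $\pm1$ on the edges and $0$ elsewhere. Let $g(m,l)$, for $m\ne l$, be elements of $GF(2)$ or of a field of characteristic zero. Suppose that*
$$a_{ln}\big(g(m,l)-g(m,n)\big)+a_{nm}\big(g(l,n)-g(l,m)\big)+a_{ml}\big(g(n,m)-g(n,l)\big)=0\tag{2}$$
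*for all distinct $l,m,n$. Then $g(m,l)=k_m+b_la_{lm}$ for suitable scalars $k_m$ and $b_l$.*

**Proof.** Functions of the stated form satisfy (2). Every vertex has a nonuniversal neighbour, so they form a space of dimension $2|V(G)|$ over any field. Reduction modulo 2 cannot lower the nullity of an integer matrix. Hence it suffices to work over $GF(2)$.

Take a vector space with basis $(\xi_l)$, and put $\zeta_l=\sum_m a_{lm}\xi_m$ and $f_l=\sum_{m\ne l}g(m,l)\xi_m$. Then (2) says
$$\sum_l f_l\wedge\xi_l\wedge\zeta_l=0.$$
We must find $f$ with $f_l-f\in\operatorname{span}(\xi_l,\zeta_l)$ for all $l$. This statement depends only on the planes $\operatorname{span}(\xi_l,\zeta_l)$. If we locally complement at $v$ and replace $\xi_v$ by $\xi_v+\zeta_v$, then $\zeta_l$ becomes $\zeta_l+\xi_l$ for $l\in N(v)$ and is otherwise unchanged. So the planes stay the same, and we can use induction and Theorem 2.1.

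For the 5-cycle there are twenty unknowns and ten equations. The equation for $\{i-1,i,i+1\}$ is the only one containing $g(i+1,i)$, and the other five equations have disjoint sets of unknowns. The nullity is therefore ten, as required.

Now let $G-j$ be prime. Apply induction modulo $\xi_j$. After subtracting a common vector and vectors in the planes, we may assume that $f_l=s_l\xi_j$ for $l\neq j$. Then
$$\sum_{lm\in E(G-j)}(s_l+s_m)\,\xi_l\wedge\xi_m\equiv f_j\wedge\zeta_j\pmod{\xi_j}.$$
The right side has rank at most two. So the cut of $G-j$ defined by $s$ has rank at most one, and one of its sides has at most one vertex.

If that side is $\{l\}$, then $\zeta_j\in\operatorname{span}(\xi_l,\zeta_l)$ modulo $\xi_j$. Then $j$ has degree one or is a twin of $l$, which is impossible. Hence $s$ is constant and $f_j\in\operatorname{span}(\xi_j,\zeta_j)$, and we take $f=s\xi_j$. □

## 3. The minimax theorem

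We define four classes of *basic* subspaces of $H^E$, for $E\neq\emptyset$.

*Skew spaces.* These are the spaces $U=U^\perp$ for which $\dim(U\cap L(0))$ is odd.

*Eulerian spaces.* Take a digraph on the vertex set $E$, with all indegrees and outdegrees two, and an euler tour of it. Suppose that the tour passes through $l$ once along the arcs $p,q$ and once along the arcs $p',q'$. The space consists of the vectors
$$h_l=\begin{pmatrix}z_p&z_q\\ z_{q'}&z_{p'}\end{pmatrix},$$
where $z$ is any assignment of scalars to the arcs.

*Graphic spaces.* Take a connected digraph with arc set $E$, and a spanning tree $T$. Assign a scalar $p_u$ to each vertex $u$, and a scalar $i_{l,u}$ to each end $u$ of each arc $l$. Require that, at each vertex, the sum of $i$ over the entering arcs equals the sum over the leaving arcs. For an arc $l$ from $u$ to $v$, let $h_l$ be
$$\begin{pmatrix}p_u&i_{l,u}\\ p_v&i_{l,v}\end{pmatrix}$$
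if $l\notin T$, and the transpose of this matrix if $l\in T$. The space consists of all such $h$.

*Doubled spaces.* Take a line $r$ and a subspace $U_0\subseteq(\mathbb F^2)^E$ of dimension $|E|$. The space is spanned by the vectors with $h_r=u_ra^t$ and $h_l=au_l^t$ for $l\ne r$, where $u\in U_0$ and $a\in\mathbb F^2$.

**Lemma 3.1.** *A basic space has dimension $2|E|$ and positive deficiency.*

**Proof.** The dimensions are immediate. The maximal totally isotropic subspaces form two connected components, and the parity of the dimension of an intersection depends only on the components of the two spaces [6]. So a skew space has odd deficiency.

In an eulerian space, $h\in L(x)$ means $z_q=x_lz_p$ and $z_{q'}=x_l^{-1}z_{p'}$ at each $l$. The product of these factors along the tour is 1, so there is a nonzero solution.

In a graphic space, choose $p\ne0$ with $p_v=x_lp_u$ on the tree. Let $j$ be the circulation with $j_l=x_l$ off the tree, and put $i_{l,u}=p_uj_l$.

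In a doubled space, choose $u\neq0$ with $u_l$ proportional to $(1,x_l)^t$ for all $l\ne r$. These are only $|E|-1$ conditions. Then take $a=(1,x_r)^t$. □

A line $l$ is *regular* in $U$ if $U$ projects onto $H^{\{l\}}$ and $U\cap H^{\{l\}}=0$. Let $X$ and $Y$ be disjoint sets of size at least two. Let $U_1\subseteq H^{X}\oplus H$ and $U_2\subseteq H^{Y}\oplus H$, and suppose that the extra lines, called *markers*, are regular. The *2-sum* of $U_1$ and $U_2$ is
$$\{(u_X,u_Y)\mid (u_X,h)\in U_1\text{ and }(u_Y,h^t)\in U_2\text{ for some }h\in H\}.$$
A space is *odd* if it can be built from basic spaces by equivalences and 2-sums.

**Lemma 3.2.** *An odd space on $E$ has dimension $2|E|$ and positive deficiency.*

**Proof.** We show that 2-sums preserve both properties. By regularity, the dimension of the 2-sum is $\dim U_1+\dim U_2-4$.

Work over $\mathbb F(x_X,x_Y)$. Let $S_1$ consist of the $(u_X,h)\in U_1$ with $u_X\in L(x_X)$, and define $S_2$ similarly. Both have dimension at least two. We are done if either contains a nonzero vector with zero marker. Otherwise, regard them as subspaces of $H$. It suffices to show that $S_1$ meets $S_2^t$, and this is clear unless both are planes.

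Since $\delta(U_1)>0$, the plane $S_1$ contains a nonzero matrix $v(1,t)$ after a new indeterminate $t$ is adjoined. A nonzero binary quadratic form has only algebraic zeros, so the determinant vanishes on $S_1$. It follows that $S_1$ consists of all matrices with columns parallel to a fixed vector $v_1$. The same holds for $S_2$ and a vector $v_2$. Then $v_1v_2^t\in S_1\cap S_2^t$. □

A *model* is a space with a decomposition
$$U^\circ=H^Z\oplus U_1\oplus\dots\oplus U_k,$$
where $Z,E_1,\dots,E_k$ are disjoint subsets of $E$ and each $U_i\subseteq H^{E_i}$ is odd. Put
$$\operatorname{odd}(U^\circ)=2|Z|+k,\qquad \operatorname{dist}(U,U^\circ)=\dim U^\circ-\dim(U\cap U^\circ).$$
By Lemma 3.2, $\delta(U^\circ)\ge\operatorname{odd}(U^\circ)$. Passing to a subspace of codimension $d$ lowers the deficiency by at most $d$. This gives a lower bound.

**Lemma 3.3.** *Every model satisfies $\delta(U)\ge\operatorname{odd}(U^\circ)-\operatorname{dist}(U,U^\circ)$.*

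Our main result is that some model attains equality.

**Theorem 3.1.** *For every subspace $U\subseteq H^E$ over a field of characteristic zero,*
$$\delta(U)=\max\{\operatorname{odd}(U^\circ)-\operatorname{dist}(U,U^\circ)\mid U^\circ\text{ a model}\}.$$

The proof occupies Section 5.

## 4. Applications and related problems

### 4.1. Symbolic matrices

Lemma 2.1 turns Theorem 3.1 into a rank formula.

**Corollary 4.1.** *In characteristic zero, if $\operatorname{rank}B_l\le2$ for all $l\in E$, then*
$$\operatorname{rank}\Big(B_0+\sum_{l\in E}x_lB_l\Big)=\min_{U^\circ}\big\{\rho+\operatorname{dist}(U_M,U^\circ)-\operatorname{odd}(U^\circ)\big\}.$$

With $B_0=0$, this characterizes the singular spaces spanned by matrices of rank at most two. It also covers the sum of a Tutte matrix and an arbitrary constant matrix, and the nonprincipal submatrices of mixed skew-symmetric matrices.

### 4.2. Skew-symmetric and symmetric matrices

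Suppose that $B_0$ is skew-symmetric, that its indices are partitioned into pairs, and that $\sum x_lB_l$ is the Tutte matrix of these pairs. Then the corank of $M(x)$ is the optimum of the delta-parity problem for $B_0$ [11,12]. In this setting only parity is needed, as in [12]. For symmetric matrices the models are simpler still.

**Corollary 4.2.** *Assume the hypotheses of Corollary 4.1. If $M(x)$ is skew-symmetric, then some optimal model has $Z=\emptyset$ and only skew components. If $M(x)$ is symmetric, then some optimal model has $Z=\emptyset$ and only components with one line.*

Here we use factorizations $B_l=R_l^tS_lR_l$ and $C_l=R_l^tS_l$. In the first case $S_l$ is the matrix of $[\cdot,\cdot]$, and in the second it is symmetric and nonsingular. The corollary is proved in Section 5.5.

### 4.3. The four classes

In the absence of symmetry, the full list is needed.

**Theorem 4.1.** *Theorem 3.1 becomes false if any one of the four basic classes is left out.*

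This is proved in Section 5.6. We do not know whether the same four classes suffice in positive characteristic.

## 5. Critical spaces

We say that a function is *free of* a variable if it does not depend on it. We write $\partial_m=\partial/\partial x_m$, and $\partial_m\log f$ means $(\partial_mf)/f$.

### 5.1. Solutions

A *solution* on $E$ is a pair of families of nonzero vectors $V_l,W_l\in\mathbb F(x)^2$ such that, for a second set of indeterminates $x'$,
$$\langle\hat W(x'),\hat V(x)\rangle=\sum_l(x_l-x'_l)\,[W_l(x'),V_l(x)]=0.\tag{3}$$
Identity (3) holds whenever $\hat V\in U$ and $\hat W\in U^\perp$. It is symmetric in $V$ and $W$. We can restrict a solution to $D\subseteq E$ by giving the other variables the same general constant values in $x$ and in $x'$.

If $x$ and $x'$ differ only at $l$, then (3) reads $[W_l(x'),V_l(x)]=0$. Hence $W_l=\lambda_lV_l$ for some $\lambda_l\ne0$, and the direction of $V_l$ is free of $x_l$. Put
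$$c_{lm}=[W_l,\partial_mV_l],\qquad e_{lm}=\partial_m\log(\lambda_l/\lambda_m).$$
Applying $\partial_l\partial_m$ to (3) and setting $x'=x$ shows that $c$ is skew-symmetric. Let $G$ be its support graph. Thus $lm$ is an edge exactly when the direction of $V_l$ depends on $x_m$.

**Claim 5.1.** *Every solution has the following properties.*

(E1) *If $lm$ is an edge, then $e_{lm}=0$.*

(E2) *If $lj$ is an edge and $m\notin N[l]\cup N[j]$, then $e_{lm}=e_{jm}$.*

(E3) *If $lnm$ is an induced path, then $c_{ln}e_{lm}+c_{mn}e_{ml}=0$.*

**Proof.** Interchanging $x$ and $x'$ in (3) and subtracting gives
$$\sum_l\big(\lambda_l(x)-\lambda_l(x')\big)(x_l-x'_l)[V_l(x'),V_l(x)]=0.$$
The terms of degree three in $t=x-x'$ give
$$\sum_{ln\in E(G)}c_{ln}t_lt_n\sum_m(e_{lm}-e_{nm})t_m=0.$$
The coefficient of $t_lt_m^2$ gives (E1). The squarefree coefficients then give (E2) and (E3). □

**Claim 5.2.** *Let $G[X]$ be connected, and let $\eta=\sum_{n\notin X}\eta_n\partial_n$ have coefficients free of $x_X$. Suppose that $\sum_n\eta_nc_{ln}=0$ for all $l\in X$, and that $\eta\log\lambda_l$ is the same for all $l\in X$. Then $\eta V_X$ is a multiple of $V_X$, and $\eta W_X$ is a multiple of $W_X$.*

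**Proof.** The first hypothesis says that $\eta V_l=s_lV_l$. For an edge $lj$ of $G[X]$, the derivations $\eta$ and $\partial_j$ commute, so $\eta c_{lj}=(2s_l+\eta\log\lambda_l)c_{lj}$. Since $c_{jl}=-c_{lj}$, we get $s_l=s_j$. The statement for $W$ follows. □

By (E2), Claim 5.2 applies to $\eta=\partial_m$ whenever $m\notin X$ has no neighbour in $X$.

The *span* of a solution is the smallest $\mathbb F$-subspace containing $\hat V$. Define $\pi(h)_l=(h_l)_2-x_l(h_l)_1$, so that $\ker\pi=L(x)$.

**Claim 5.3.** *If $G$ has $k$ components, then the image of the span under $\pi$ has dimension at least $2|E|-k$.*

**Proof.** The span contains the derivatives of $\hat V$. The vector $\pi(\partial_l\hat V)$ is $V_l$ at $l$ and zero elsewhere. The vector $\pi(\partial_l\partial_m\hat V)$ is $\partial_mV_l$ at $l$, is $\partial_lV_m$ at $m$, and is zero elsewhere. The map $\xi\mapsto([W_l,\xi_l])_l$ kills the $|E|$ vectors of the first kind. It sends those of the second kind to $c_{lm}$ times the signed incidence vector of $lm$, and these have rank $|E|-k$. □

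A space $U$ is *critical* if it is the span of a solution with connected graph. By Claim 5.3, $\dim U\ge2|E|-1+\delta(U)\ge 2|E|$. The same bound holds for the span of $\hat W$, which is orthogonal to $U$. Hence $\dim U=2|E|$ and $\delta(U)=1$, and $U$ determines $V$ and $W$ up to scalar factors. Equivalence preserves criticality, the graph $G$, and the vanishing of each $e_{lm}$.

If $|E|\ge2$, the direction of $V_l$ is nonconstant and free of $x_l$. So both $U$ and $U^\perp$ project onto $H^{\{l\}}$, and every line is regular.

**Theorem 5.1.** *Every critical space is equivalent to a basic space or is a 2-sum of two critical spaces. Consequently, every critical space is odd.*

From here to the end of Section 5.4, $U$ is critical. We scale $V$ so that its $2|E|$ entries are polynomials with no common factor, and we scale $W$ in the same way.

**Claim 5.4.** *The entries of $V$ and $W$ have degree at most one in each variable, and $V_l$ and $W_l$ are free of $x_l$.*

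**Proof.** Let $\mathbb K=\mathbb F(x_j:j\ne l)$, and let $\theta\in\mathbb K^2$ be a nonzero vector parallel to $V_l$. Let $S$ be the $\mathbb K$-space of those $u\in U$ with $\pi(u)_j=0$ for all $j\neq l$. Orthogonality to $\hat W$ forces $u_l=\theta\,(p,q)$ for each $u\in S$, with $p,q\in\mathbb K$.

Membership in $L(x)$ is then the single condition $q=x_lp$, so $\dim S\le2$. Since $\hat V$ lies in the extension of $S$, the map $u\mapsto(p,q)$ is onto, and hence bijective. So $\hat V$ is proportional to the preimage of $(1,x_l)$. This preimage is affine in $x_l$, and its first column at $l$ is $\theta$. By Gauss's lemma, the factor of proportionality lies in $\mathbb K$. The argument for $W$ is the same. □

We can therefore write
$$V_l=\beta_l\theta_l,\qquad W_l=\alpha_l\theta_l,$$
where $\theta_l$ is a pair of coprime polynomials involving exactly the variables in $N(l)$. The polynomials $\alpha_l$ and $\beta_l$ are free of the variables in $N[l]$, and $e_{lm}=\partial_m\log(\alpha_l/\beta_l)$.

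For $m\notin N[l]$ we regard $\alpha_l$ and $\beta_l$ as linear forms in $(1,x_m)$. Each then has one zero in $x_m$, possibly $\infty$. A Möbius substitution, followed by clearing the denominator, moves these zeros in the usual way.

For $|E|\ge2$, let $y_l$ be the slope of $V_l$. It is a Möbius function of each $x_m$ with $m\in N(l)$, and row $l$ of $c$ is a nonzero multiple of the gradient of $y_l$.

**Claim 5.5.** *If all $e_{lm}$ vanish, then $U$ is equivalent to a skew space. If $G$ is a star, then $U$ is equivalent to a doubled space.*

**Proof.** In the first case, the $\lambda_l$ are constant. Multiply $V_l$ by a constant matrix of determinant $\lambda_l$. Then (3) says that $U=U^\perp$, and $\delta(U)=1$ is odd.

In the second case, let $r$ be the centre. By left multiplications we may assume that $\theta_l=(1,x_r)^t$ for $l\neq r$. Put $u_l=\beta_l(1,x_l)^t$ and $u_r=V_r$, all of which are free of $x_r$. Then $U$ is the double of the $\mathbb F$-span $U_0$ of the values of $u$, and $\dim U_0=|E|$. □

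### 5.2. Separations

A *2-separation* is a partition $(X,Y)$ of $E$ with $|X|,|Y|\ge2$ and $\operatorname{rank}c[X,Y]=1$. It is a split of $G$, but a split need not be a 2-separation. We write $X'$ and $Y'$ for the vertices of $X$ and $Y$ that have a neighbour on the other side.

**Claim 5.6.** *If $(X,Y)$ is a 2-separation and both $G[X]$ and $G[Y]$ are connected, then $U$ is a 2-sum of two critical spaces.*

**Proof.** Fix $a\in X'$ and $b\in Y'$. We first check that the direction of the row $(c_{an})_{n\in Y}$ is free of $x_j$ for each $j\in X$. If $j\in X'$, it is the direction of $(\partial_ny_j)_{n\in Y}$, and $y_j$ is free of $x_j$. If $j\notin X'$, Claim 5.2 gives $\partial_jV_Y=sV_Y$ and $\partial_jW_Y=s'W_Y$. Then $\partial_jc_{na}=(s+s')c_{na}$ for all $n\in Y$.

Hence the derivations
$$\eta^{(n)}=\partial_n-(c_{an}/c_{ab})\,\partial_b\qquad(n\in Y\setminus\{b\})$$
have coefficients free of $x_X$. They kill $y_l$ for every $l\in X$.

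Next let $lj$ be an edge of $G[X]$. We show that $(e_{ln}-e_{jn})_{n\in Y}$ is a multiple of $(c_{an})_{n\in Y}$. By (E1) and (E2), the entry at $n$ vanishes unless $n\in Y'$ and exactly one of $l,j$ lies in $X'$. Say $l\in X'$ and $j\notin X'$. Then $e_{ln}=0$, and (E3) gives $e_{jn}=-c_{nl}e_{nj}/c_{jl}$. By (E2), $e_{nj}$ is the same for all $n\in Y$. This proves the assertion. Claim 5.2 now shows that each $\eta^{(n)}$ preserves the directions of $V_X$ and $W_X$.

Fix a general point $p\in\mathbb F^E$. Let $\varphi$ be the Möbius function of $x_b$ obtained from $y_a$ by giving all other variables their values at $p$. Put $t(x_Y)=\varphi^{-1}(y_a(p_X,x_Y))$. Replacing $x_b$ by $t$ is a birational change of coordinates, and it turns $\eta^{(n)}$ into $\partial/\partial x_n$. So the directions of $V_X$ and $W_X$ at $x$ equal their directions at the point with the same $x_X$, with $x_b=t$, and with the remaining coordinates taken from $p$. Define $s(x_X)$ symmetrically; the corresponding statement holds for $V_Y$ and $W_Y$.

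Restrict the solution at $p$ to $X\cup\{b\}$ and to $Y\cup\{a\}$. The spans $U_1$ and $U_2$ are critical, and we take $b$ and $a$ as their markers. Substitute $t$ and $s$ for the marker variables. After constant left multiplications at the markers, the two marker blocks are proportional to $(1,s)^t(1,t)$ and its transpose.

It follows that the 2-sum $U'$ contains $(\sigma\hat V_X,\hat V_Y)$ for some nonzero $\sigma\in\mathbb F(x)$. Gluing the two restrictions of $\hat W$ with opposite signs at the markers gives a vector $(\tau\hat W_X,\hat W_Y)$ orthogonal to $U'$. Comparison with (3) yields
$$\big(\sigma(x)\tau(x')-1\big)\,\langle\hat W_X(x'),\hat V_X(x)\rangle=0.$$
The second factor is nonzero, since applying $\partial_a\partial_b$ at $x'=x$ gives $c_{ab}$. So $\sigma$ is constant, and scaling one marker makes it 1. Then $U\subseteq U'$, and the dimensions agree. □

To handle the other 2-separations we use *pivoting* on an edge $ab$, which transposes the blocks $a$ and $b$ of $U$. Replacing $x_a,x_b$ by $y_a,y_b$ is birational, and transposition preserves (3). So the new space is again the span of a solution.

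For any partition $(X,Y)$, the differentials $dx_l,dy_l$ with $l\in X$ span a space of dimension $|X|+\operatorname{rank}c[X,Y]$. Hence pivoting preserves these ranks, and with them connectivity and 2-separations. By the chain rule, $a$ and $b$ exchange their other neighbours. For $l,j\notin\{a,b\}$, the new entry at $lj$ is a nonzero multiple of
$$c_{lj}+(c_{la}c_{bj}-c_{lb}c_{aj})/c_{ab}.\tag{4}$$
In particular, a star stays a star.

Being a 2-sum of two critical spaces is also preserved. In such a sum, the slopes are obtained by substituting the slope of each marker for the variable of the other. So an edge $ab$ of $G$ is either an edge of one summand, or joins neighbours of the two markers. In the first case we pivot that summand. In the second we pivot each summand on the edge to its marker.

**Claim 5.7.** *If there is a 2-separation, then $U$ is a 2-sum of two critical spaces or $G$ is a star.*

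**Proof.** Suppose that $U$ is not such a 2-sum, and let $(X,Y)$ be a 2-separation. We use two observations, both of which remain valid after pivoting.

First, if $G[Y]$ is connected, then $G[X]$ has no edges. Otherwise Claim 5.6 would apply to a nontrivial component of $G[X]$ and its complement.

Second, if $G[X]$ is disconnected, then pivoting on $ab$, with $a\in X'$ and $b\in Y'$, makes it connected. To see this, choose $a'\in X'$ outside the component of $a$. After the pivot, $a$ is adjacent to the rest of $X'$. By (4), $a'$ is adjacent to all the old neighbours of $a$ in $X$. The remaining vertices of $X$ keep their edges, so they are joined to these by paths.

Now pivot, if necessary, to make $G[Y]$ connected. Then $G[X]$ has no edges, so the rows of $c$ indexed by $X$ are proportional. Pivot on an edge $ab$ with $a\in X$. Every other vertex of $X$ now has $a$ as its only neighbour. Since $G[X]$ is connected, $G[Y]$ has no edges, and $G$ is a star. □

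### 5.3. Reduction to prime graphs

Call an induced path $lnm$ *active* if $e_{lm}\ne0$. By (E3), this does not depend on the direction of the path. If some $e_{lm}$ is nonzero, then (E2), applied along a shortest path from $l$ to $m$, gives an active path.

**Claim 5.8.** *Let $G[P]$ be prime. There is a set $T\subseteq P$ such that, for distinct nonadjacent $l,m\in P$, we have $e_{lm}\ne0$ exactly when $m\in T$. Moreover $T=\emptyset$, or $T=P$, or $G[P]$ is bipartite and $T$ is a colour class.*

**Proof.** Let $g(m,l)\in GF(2)$ be 1 if $e_{lm}\neq0$, and 0 otherwise. Claim 5.1 gives (2), so $g(m,l)=k_m+b_la_{lm}$. By (E1), $k_m=b_l$ on every edge. Thus $k$ takes equal values at the ends of every walk of even length. Take $T=\{m\mid k_m=1\}$. □

**Claim 5.9.** *If there is an active path and no 2-separation, then $G$ is that path or $G$ is prime.*

**Proof.** Consider partitions of $E$ into parts $K_i$, with nonempty subsets $A_i\subseteq K_i$, that satisfy two conditions:

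(i) the edges between two parts $K_i$ and $K_j$ are either absent, or are exactly all the edges between $A_i$ and $A_j$;

(ii) the vertices of the given active path lie in three different sets $A_i$.

Let $G^*$ be the quotient graph. Start with singletons. If $G^*$ has a split, merge the parts on a side that contains at most one vertex of the path. The new set $A_i$ consists of the vertices with a neighbour outside the merged part. Both conditions persist, and we end with $G^*$ prime or a path on three vertices.

Suppose that $G^*$ is a path, and let $lnm$ be the active path. Let $X_l$ and $X_m$ be the components containing $l$ and $m$ in the graphs induced by their parts. Take any $l'\in X_l$ and $m'\in X_m$ adjacent to $n$. Using (E2) and (E3) in turn, we see that $l'nm'$ is active. By (E3), the rows $l'$ and $m'$ of $c$ are proportional on their common neighbours. So the cuts determined by $X_l$, $X_m$ and $X_l\cup X_m$ all have rank one. One of them is a 2-separation unless $|E|=3$.

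Now suppose that $G^*$ is prime. Choosing one vertex from each $A_i$ gives a copy of $G^*$, and Claim 5.8 gives a set $T\subseteq V(G^*)$. Changing one representative does not change $T$, because $T$ is determined by the nonadjacent pairs that avoid it. Indeed, deleting a vertex from a prime graph cannot leave a clique, and each colour class of a prime bipartite graph has at least three vertices. So $T$ does not depend on the choices, and $T\ne\emptyset$.

Fix a vertex $j$ of $G^*$, two elements $a,a'\in A_j$, and representatives of the other parts. For $n\in N(j)$ put $r(n)=c_{an}/c_{a'n}$. We show that $r$ is constant. By (E3), $r(n)=r(n')$ whenever $n,n'\in N(j)\cap T$ are nonadjacent. This settles the case $j\notin T$.

Let $j\in T$. For $l\notin N[j]$ put $r(l)=e_{la}/e_{la'}$. By (E2), $r$ is constant along the edges outside $N[j]$. For an induced path $lnj$, (E3) gives
$$r(l)=r(n)\,e_{al}/e_{a'l}.$$
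We are done if some $l\notin N[j]$ is adjacent to all of $N(j)$. Otherwise each such $l$ has a nonneighbour $n'\in N(j)$, and then $e_{al}=e_{n'l}=e_{a'l}$ by (E2). So $r$ is constant along every edge of $G^*-j$ that does not lie within $N(j)$.

If $G^*$ is bipartite this suffices, since $G^*-j$ is connected. Otherwise $T=V(G^*)$, and vertices of $N(j)$ with different values of $r$ are adjacent. If $r$ were nonconstant, a level set with two or more vertices would be one side of a split. So all level sets would be singletons in $N(j)$, and $G^*$ would be complete. Hence $r$ is constant.

Since $j$ has at least two neighbours, varying the representatives shows that rows $a$ and $a'$ are proportional outside $K_j$. The cut determined by $K_j$ therefore has rank one, and $|K_j|=1$. Thus $G=G^*$. □

### 5.4. The prime case

Assume that $G$ is prime and that the set $T$ of Claim 5.8 is nonempty. In this subsection, a *monomial* may have any nonzero constant coefficient.

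**Claim 5.10.** *After an equivalence, the following hold.*

(1) *If $m\in T$ and $l\notin N[m]$, then the zeros of $\alpha_l$ and $\beta_l$ in $x_m$ are $0$ and $\infty$, in some order.*

(2) *If $N(n)\subseteq T$, then the entries of $\theta_n$ are monomials, and their product is a constant multiple of $\prod_{m\in N(n)}x_m$.*

**Proof.** For $m\in T$, put $g(m,l)=d\log c_{lm}$ if $lm$ is an edge, and $g(m,l)=d\log e_{lm}$ otherwise. For $m\notin T$, put $g(m,l)=0$. By (E2), (E3) and the skew-symmetry of $c$, these differentials satisfy (2) for the adjacency matrix of $G$. Applying Lemma 2.2 to each coefficient gives, for $m\in T$,
$$d\log e_{lm}=k_m\quad(l\notin N[m]),\qquad d\log c_{nm}=k_m+b_n\quad(n\in N(m)).\tag{5}$$

For fixed $m\in T$, the functions $e_{lm}$ with $l\notin N[m]$ are thus constant multiples of one another. Suppose that they depend on $x_j$, with $j\ne m$. Since $e_{lm}$ is free of the variables in $N[l]$, we get $N[j]\subseteq N[m]$. So $G$ has a triangle, and $T=E$. As $\partial_me_{lj}=\partial_je_{lm}\neq0$, the same argument gives $N[m]\subseteq N[j]$. But $G$ has no twins.

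Hence $e_{lm}\in\mathbb F(x_m)$. The poles of $e_{lm}\,dx_m$ are the zeros of $\alpha_l$ and $\beta_l$. They are therefore two distinct points of $\mathbb F\cup\{\infty\}$, and the pair does not depend on $l$. Moving them to $0$ and $\infty$ proves (1). In (5) we now have $k_m=-d\log x_m$ for every nonuniversal $m\in T$.

For (2), put $\omega_m=[\theta_n,\partial_m\theta_n]=c_{nm}/(\alpha_n\beta_n)$ for $m\in N(n)$. This is a polynomial free of $x_m$. By (5), the polynomials $x_m\omega_m$, for nonuniversal $m$, agree up to constants. So each is a constant multiple of $q\mu$, where $\mu$ is the product of the nonuniversal variables in $N(n)$. Here $q=1$ unless $N(n)$ contains a universal vertex $u$, in which case $q\in\mathbb F[x_u]$.

In the latter case, (5) gives $d\log(q\mu/\omega_u)=-k_u$. So, up to a constant, $q\mu/\omega_u$ is the same for all $n\neq u$. It is therefore free of every $x_n$ with $n\ne u$. Since $\omega_u$ is free of $x_u$, it follows that $\omega_u$ is a constant multiple of $\mu$, and that $q$ is independent of $n$ up to a constant.

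Fix a nonuniversal $m\in N(n)$, and write $\theta_n=\theta^0+x_m\theta^1$. For each other $j\in N(n)$, the polynomial $\omega_j$ has no terms of degree 0 or 2 in $x_m$. Thus $[\theta^0,\partial_j\theta^0]=[\theta^1,\partial_j\theta^1]=0$, and $\theta^0$ and $\theta^1$ have constant directions. After a left multiplication, $\theta_n=(f,x_mf')^t$, where $x_mff'$ is a constant multiple of $q\mu$.

This proves (2) if $N(n)$ has no universal vertex. Otherwise $f$ and $f'$ are monomials times linear forms in $(1,x_u)$. These forms have distinct zeros, since $\theta_n$ is primitive and involves $x_u$. The zeros are determined by $q$, so moving them to $0$ and $\infty$ proves (2) for all $n$ at once. □

**Claim 5.11.** *If $T=E$, then $U$ is equivalent to an eulerian space.*

**Proof.** By Claim 5.10, all entries of $\hat V$ and $\hat W$ are monomials. Scale the rows of the blocks so that those of $\hat V$ are monic. Group the $4|E|$ positions according to their monomials. The incidence vectors of the groups form a basis of $U$, so there are $2|E|$ groups. No group is a singleton, since $\hat W$ is orthogonal to $U$ and has no zero entry. Hence every group is a pair.

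Join the two positions of each pair, and also the two positions in each row of each block. This gives disjoint cycles. The restriction of $\hat V$ to any one cycle lies in $U\cap L(x)$, so there is only one cycle.

Traversing a row of block $l$ multiplies the monomial by $x_l^{\pm1}$. So the cycle traverses the two rows of this block in opposite directions. Order the rows so that the first is traversed from left to right. The pairs are now the arcs of a digraph on $E$, the cycle is an euler tour, and $U$ is the associated space. □

**Claim 5.12.** *If $T$ is a colour class, then $U$ is equivalent to a graphic space.*

**Proof.** Put $S=E\setminus T$ and $\Pi=\prod_{m\in T}x_m$. Every $\lambda_l$ is free of $x_S$. So, for $n\in S$, both $\alpha_n$ and $\beta_n$ are monomials in $x_T$ times a common polynomial $\phi_n(x_S)$. By Claim 5.10,
$$c_{nm}=a_{nm}\nu_n\Pi/x_m\qquad(n\in S,\ m\in T),\tag{6}$$
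where $\nu_n$ is a nonzero constant multiple of $\phi_n^2$, and $a_{nm}=a_{mn}$ is $\pm1$ on edges and 0 elsewhere. Hence $\partial_ny_m=a_{nm}\nu_n\mu_m$ for some nonzero functions $\mu_m$.

For distinct $j,n\in S$ and $m\in T$, put
$$g(j,n)=\nu_j^{-1}\partial_j\log\nu_n,\qquad g(j,m)=-\nu_j^{-1}\partial_j\log\mu_m,\qquad g(m,\cdot)=0.$$
The equality $\partial_j\partial_ny_m=\partial_n\partial_jy_m$ is (2) for the triple $j,n,m$. For all other triples, (2) is trivial. By Lemma 2.2, $\partial_j\log\phi_n$ is the same for all $n\in S\setminus\{j\}$. Since $\phi_n$ is free of $x_n$, this function depends only on $x_j$. So these $\phi_n$ have a common constant zero in $x_j$, which we move to $\infty$.

Now all $\phi_n$ and $\nu_n$ are constant. For $m\in T$, the slope $y_m$ is then a Möbius function of $i_m=\sum_na_{nm}\nu_nx_n$, and we may assume that $\theta_m=(1,i_m)^t$. By (6), $\alpha_m\beta_m$ is a constant multiple of $\Pi/x_m$.

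Put $i_n=x_n$ for $n\in S$. After scaling, $\hat V_l$ equals $(p_l,q_l)^t(1,i_l)$ for $l\in S$, and the transpose of this matrix for $l\in T$. Here $p_l$ and $q_l$ are monic monomials in $x_T$, and $\lambda_lp_lq_l=\gamma_l\Pi$ for a nonzero constant $\gamma_l$. Identity (3) becomes
$$\sum_l\gamma_l\left(\frac{q_l(x)}{q_l(x')}-\frac{p_l(x)}{p_l(x')}\right)\big(i_l(x)-i_l(x')\big)=0.$$
Let $\Gamma$ be the digraph whose vertices are these monomials, with an arc $l$ from $p_l$ to $q_l$. Distinct monomials are linearly independent, so $(\gamma_li_l)$ is a circulation on $\Gamma$.

Absorb the constants $\gamma_l$ by an equivalence. Then $\hat V$ lies in the space given by the graphic construction for $\Gamma$ and $T$. That space has dimension $2|E|$, so it equals $U$.

It remains to see that $T$ is a spanning tree. The digraph $\Gamma$ is connected, since $\delta(U)=1$. The set $T$ contains no cycle, since the ratios $q_m/p_m$ on $T$ are distinct variables. The set $S$ contains no cut, since the $i_n$ on $S$ are linearly independent. □

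**Proof of Theorem 5.1.** By Claim 5.5, we may assume that there is an active path and that $G$ is not a star. If there is a 2-separation, Claim 5.7 applies. Otherwise $G$ is prime by Claim 5.9, and Claim 5.11 or Claim 5.12 applies. The summands of a 2-sum have fewer lines than the sum, so the last assertion follows by induction. □

### 5.5. Proof of the minimax theorem

By Lemma 3.3, it suffices to find a model that attains $\delta(U)$. We use induction on $|E|$, the empty case being trivial. Put $\mathcal N=U\cap L(x)$ and $\mathcal N^*=U^\perp\cap L(x)$.

Suppose that all vectors of $\mathcal N$ vanish on a line $l$. Then $U\cap H^{E\setminus\{l\}}$ has the same deficiency as $U$, and an optimal model for it is optimal for $U$.

Suppose that all vectors of $\mathcal N^*$ vanish on a line $l$. Let $U'$ be the projection of $U$ to $H^{E\setminus\{l\}}$, and put $d=\dim(U\cap H^{\{l\}})$. Then $\delta(U'^\perp)=\delta(U^\perp)$, so (1) gives $\delta(U)=\delta(U')+d-2$. Take an optimal model for $U'$ and add $l$ to $Z$. This raises odd by 2 and dist by $4-d$, as required.

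In the remaining case, we can choose $\hat V\in\mathcal N$ and $\hat W\in\mathcal N^*$ that are nonzero on every line. They form a solution. Let $E_1,\dots,E_k$ be the components of its graph. By Claim 5.2, the directions of $V_{E_i}$ and $W_{E_i}$ depend only on $x_{E_i}$. So $\hat V_{E_i}$ lies in the span $U_i$ of the restriction of the solution to $E_i$. Each $U_i$ is critical, and hence odd by Theorem 5.1. Put $U^\circ=U_1\oplus\dots\oplus U_k$.

Any other vector $\hat V'\in\mathcal N$ also satisfies (3) with $W$. Hence $V'_l=s_lV_l$ and $s_lc_{lm}+s_mc_{ml}=0$. So $s$ is constant on each $E_i$, and $\mathcal N\subseteq U^\circ$.

The space $U\cap U^\circ$ thus contains both $\mathcal N$ and the span of $\hat V$. By Claim 5.3,
$$\dim(U\cap U^\circ)\ge\delta(U)+2|E|-k.$$
Since $\dim U^\circ=2|E|$, we obtain $\operatorname{odd}(U^\circ)-\operatorname{dist}(U,U^\circ)\ge\delta(U)$. This proves Theorem 3.1. □

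**Proof of Corollary 4.2.** Take a general $z\in\ker M(x)$. Put $V_l=R_lz$, and define $W_l$ by $[W_l,\cdot]=V_l^tS_l$. Since also $z^tM(x)=0$, we have $\hat W\in\mathcal N^*$. The vectors $V$ and $W$ vanish on the same lines, which are those on which $\mathcal N$ vanishes. After removing these lines as above, we are in the last case of the proof, with $Z=\emptyset$.

If $M$ is skew-symmetric, then $W=V$, so $U_i=U_i^\perp$. If $M$ is symmetric, then $V_l^tS_lV_l=[W_l,V_l]=0$. So $V_l$ has constant direction, and $G$ has no edges. □

### 5.6. Necessity of the four classes

Let $U$ be critical, and consider an optimal model. Equality in Lemma 3.3 forces $\hat V\in U^\circ$ and $\delta(U_i)=1$ for each $i$. The model $H^E$ has value 0, so $k\ge1$. The direction of $V_{E_1}$ depends only on $x_{E_1}$, so $E_1=E$ and $U_1=U$. To prove Theorem 4.1, it therefore suffices to find, in each class, a critical space that is not a 2-sum and is not equivalent to a member of another class.

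If $U$ is a 2-sum on $(X,Y)$, then $\dim(U\cap H^X)\ge2|X|-2$. The map $\pi$ embeds this space in the hyperplane $\sum_{l\in X}[W_l,\xi_l]=0$ of $(\mathbb F(x)^2)^X$. This hyperplane also contains the $|X|$ independent vectors $\pi(\partial_l\hat V)$ with $l\in X$. So there are $|X|-1$ independent combinations $\eta$ of these $\partial_l$ for which $\eta V_Y$ is a multiple of $V_Y$. Hence $\operatorname{rank}c[X,Y]\le1$. In particular, a critical space with a prime graph is not a 2-sum.

The vectors found in Lemma 3.1 give the following information about critical basic spaces.

- For a skew space, all $e_{lm}$ vanish.
- For a doubled space, $G$ is a star.
- For an eulerian space, (3) holds with $\lambda_l=1/(z_pz_{p'})$. The graph $G$ is the interlacement graph of the tour. If $l\neq m$ are nonadjacent, then $x_m$ has an odd exponent in $\lambda_l/\lambda_m$, so $e_{lm}\ne0$.
- For a graphic space, (3) holds with $\lambda_l=1/(p_up_v)$. The graph $G$ is the bipartite fundamental graph of the tree, and $e_{lm}=0$ for $m\notin T$.

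For the skew class, take $V_l=W_l=(1,\sum_mc_{lm}x_m)^t$, where $c$ is a constant skew-symmetric matrix whose support graph is a 5-cycle. For the eulerian class, take a tour whose interlacement graph is a 5-cycle. For the graphic class, take $K_4$ with a spanning star; here $G$ is a 6-cycle and the ratios of the $\lambda_l$ are not constant. These graphs are prime, and the list separates each example from the other three classes.

Finally, take a doubled space with $U_0$ general and $n=|E|$ large. It is critical. For $2\le|X|\le n-2$,
$$\dim(U\cap H^X)=2\max(0,2|X|-n)<2|X|-2,$$
so it is not a 2-sum. The choice of $U_0$ has $n^2$ parameters, while the spaces equivalent to eulerian or graphic spaces have $O(n)$. Equivalence to a skew space would make $U_0$ isotropic for a form $\sum_l\gamma_l[\cdot,\cdot]$ with all $\gamma_l\ne0$, which leaves at most $n(n+1)/2+n$ parameters. This proves Theorem 4.1. □

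## 6. Related work

Atkinson [2] and Eisenbud and Harris [9] classified the matrix spaces in which every matrix has rank at most three. Here only the generators are restricted, and the rank of the space is unbounded. For algorithms in the rank-one case, see Ivanyos, Karpinski, Qiao and Santha [13]. Identity testing for determinants in which each variable occurs twice is listed as an open problem by Aravind and Joglekar [1].

Chatterjee, Ghosh, Gurjar and Raj [5] characterized the matrices with equal principal minors, which amounts to comparing two determinants with rank-one coefficients. Their transpositions along rank-one cuts play a role similar to that of our 2-sums.

Modulo 2, system (2) is a relaxation of the homogeneous form of Naji's equations [17]. Gasse [10] studied those equations under local complementation, and Traldi [18] studied the uniqueness of their solutions for graphs without splits. Lemma 2.2 follows this line of thought. The identity behind the graphic spaces is the orthogonality of tensions and circulations, known in network theory as Tellegen's theorem.
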